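# Approximation Thresholds for Topology Design in Power Grids with Non-Uniform Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that select the lines of a power grid to minimize the $\mathcal H_2$ norm of its linearized swing dynamics usually assume equal damping at all nodes. This paper determines what efficient algorithms can guarantee when the damping coefficients differ by at most a fixed factor $\kappa>1$ and every node receives white noise of the same intensity. For radial grids under the consensus or line loss objective, an algorithm that ignores damping achieves ratio $\kappa+\varepsilon$. We prove that no constant ratio below $\kappa$ is achievable unless P = NP. For frequency control, every connected topology is within a factor $(\kappa+1)^2/(4\kappa)$ of optimal. We prove that any smaller constant is NP-hard to achieve, both for radial grids and for meshed grids with a linear number of lines. This last bound holds even with identical inertias, identical lines and bounded degree.

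## I. Introduction

Random fluctuations of load and generation feed energy into the oscillations of a power grid, and damping at the nodes removes it. The lines determine how much of this energy is stored in phase differences. They also determine where it is removed. The second effect is invisible when all nodes have the same damping, but it matters in a grid that mixes generators, inverters and loads.

Deka, Nagarajan and Backhaus [1] posed topology design as the minimization of an $\mathcal H_2$ norm, with frequency control, line loss and consensus among the goals. Assuming uniform damping, they reduced the problem to one on effective graph distances and gave a 2-approximation for radial consensus. The exact integer programs of [2], [3] retain this assumption, and [2] names its removal as future work.

With uniform damping, the radial problem is well understood for all three goals. The frequency cost is independent of the topology [1]. Line loss is minimized by a minimum spanning tree, and is independent of the topology if all lines have the same ratio of conductance to susceptance [4]. Consensus is NP-hard [5] but has a polynomial-time approximation scheme [6].

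For non-uniform damping, [1] observes that the closed form gives way to bounds involving the largest and smallest damping. Such bounds are proved in [7], [8], [9]. An algorithm based on them loses the ratio $\kappa$ between these two values. To our knowledge, it was not known whether an algorithm that uses the individual damping coefficients can avoid this loss. Recent hardness results for grid reconfiguration [10] concern static losses and do not involve the dynamics.

In this paper we find the exact loss in the settings of Table I. We call $\tau$ the *threshold* of a problem if every constant ratio above $\tau$ is achievable in polynomial time and, unless P = NP, no constant ratio below $\tau$ is.

**Table I. Approximation thresholds. With uniform damping, each equals 1.**

| Goal | Grids | Threshold |
|---|---|---|
| Consensus | radial | $\kappa$ |
| Line loss | radial | $\kappa$ |
| Frequency control | radial, or meshed with $O(N)$ lines | $(\kappa+1)^2/(4\kappa)$ |
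| Line loss, with equal inertias and a common ratio $g_{ij}/b_{ij}$ | radial, or meshed with $O(N)$ lines | $(\kappa+1)^2/(4\kappa)$ |

In each row, ignoring the damping is essentially the best that an efficient algorithm can do in the worst case. Our contribution is the lower bounds, since the upper bounds follow from standard tools. The constructions are guided by a familiar picture from statistical physics, in which a node of damping $D_i$ touches a heat bath of temperature $1/(2D_i)$ [11].

Section II states the problem, and Section III collects bounds that hold for every topology. Section IV treats consensus and line loss. Section V treats frequency control and the last row of Table I. Section VI lists what remains open.

## II. Mathematical Formulation

A grid is a connected graph with a set $\mathcal V$ of $N$ nodes and a set $\mathcal E$ of lines. Line $(ij)$ has susceptance $b_{ij}>0$ and conductance $g_{ij}>0$. Let $L$ be the susceptance weighted Laplacian. The effective inverse susceptance between two nodes is
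$$R(i,j)=(e_i-e_j)^TL^+(e_i-e_j).$$
It is at most the sum of $1/b$ along any path from $i$ to $j$, with equality if the path is unique.

As in [1], the phase and frequency deviations satisfy
$$\dot\theta=\omega,\qquad M\dot\omega+D\omega=-L\theta+u. \tag{1}$$
Here $u$ is white noise with identity covariance, and the diagonal matrices $M$ and $D$ hold the inertias $M_i>0$ and the dampings $D_i$. We replace uniform damping by the following.

**Assumption 1:** $1\le D_i\le\kappa$ at every node, where $\kappa>1$ is a fixed rational number.

The lower limit 1 is a normalization, since dividing $M$, $D$ and $L$ by a common number multiplies all costs by a common number.

Without noise, the energy $\frac12(\theta^TL\theta+\omega^TM\omega)$ decreases at rate $\omega^TD\omega$. By LaSalle's principle, (1) is stable up to a common shift of all phases. Thus frequencies and phase differences have a stationary law, and all expectations refer to it. We write $\sigma(X)=(\mathbb EX^2)^{1/2}$, which is a norm, and $|\cdot|$ for Euclidean length.

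### A. Control Goals

We consider three goals from [1]:

1. **Frequency control:** $J_F=\sum_i\sigma(\omega_i)^2$.
2. **Line loss:** $J_L=\sum_{(ij)\in\mathcal E}g_{ij}\,\sigma(\theta_i-\theta_j)^2$.
3. **Consensus:** $J_C=\sum_{i<j}\sigma(\theta_i-\theta_j)^2$.

**Topology Design Problem:** The input is a set $\mathcal E^{full}$ of candidate lines, rational node and line parameters, and a budget $k$. A *design* is a set of $k$ candidate lines that connects $\mathcal V$. Assuming that one exists, find a design of minimum cost.

For the lower bounds we fix the budget in advance. A *linear budget* is a polynomial-time computable function $k(N)$ with $N-1\le k(N)\le\gamma N$ for a constant integer $\gamma$. Radial design is the case $k(N)=N-1$.

## III. Bounds for an Arbitrary Topology

### A. Variance and dissipated energy

Let $G(t)$ be the impulse response from $u$ to $\theta$. It is symmetric, because its Laplace transform is $(Ms^2+Ds+L)^{-1}$. For $a\perp\mathbf 1$ and any $v$, put $\eta=Ga+\dot Gv$. The impulse response of the output $a^T\theta+v^T\omega$ is then $\eta^T$.

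Let $\psi$ be the noise-free motion with $\psi(0)=-L^+a$ and $\dot\psi(0)=M^{-1}v$. Then $\dot\psi$ and $\eta$ solve the same second-order equation with the same initial data, so $\dot\psi=\eta$. All of the initial energy of $\psi$ is eventually dissipated. This gives the following form of the known bounds [7], [9].

**Lemma III.1.** *Let $E=\frac12(a^TL^+a+v^TM^{-1}v)$. Then*
$$\sigma(a^T\theta+v^T\omega)^2=\int_0^\infty|\eta|^2dt,\qquad \int_0^\infty\eta^TD\eta\,dt=E. \tag{2}$$
*In particular, $E/\kappa\le\sigma(a^T\theta+v^T\omega)^2\le E$.*

For a nonempty set $U\subsetneq\mathcal V$, the *grounded system* is (1) with the principal submatrices $M_U,D_U,L_U$ and the input $u_U$. Since $L_U$ is positive definite, the lemma holds for this system with $L_U^{-1}$ in place of $L^+$ and with no restriction on $a$.

Let $J$ be any of the three costs, and let $J^0$ be its value on the same topology when $D=I$. Lemma III.1 gives
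$$J^0/\kappa\le J\le J^0. \tag{3}$$

### B. A narrower range for frequency control

Write $K=(\kappa+1)^2/(4\kappa)$. The next lemma combines the symmetry of $G$, a trace estimate of a kind standard for Lyapunov equations [12], and Kantorovich's inequality.

**Lemma III.2.** *Every connected topology satisfies*
$$\frac{\left(\sum_i1/M_i\right)^2}{2\sum_iD_i/M_i}\le J_F\le\sum_i\frac1{2M_iD_i}.$$
*The right side is at most $K$ times the left side.*

*Proof.* Put $P_{ij}=\int_0^\infty\dot G_{ij}^2\,dt=P_{ji}$. By (2), $J_F=\sum_{i,j}P_{ij}$ and $\sum_iD_iP_{ij}=1/(2M_j)$. Hence
$$J_F\le\sum_{i,j}\frac12\Big(\frac{D_i}{D_j}+\frac{D_j}{D_i}\Big)P_{ij}=\sum_j\frac1{2M_jD_j}.$$

For the lower bound, write (1) as $\dot x=Ax+Bu$ in the state $x=(\theta_1-\theta_N,\dots,\theta_{N-1}-\theta_N,\omega)$. Its covariance $\Sigma$ is positive definite by Lemma III.1 and satisfies $A\Sigma+\Sigma A^T+BB^T=0$. Multiply by $\Sigma^{-1}$, take traces, and use $(\Sigma^{-1})_{jj}\ge1/\Sigma_{jj}$:
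$$2\sum_i\frac{D_i}{M_i}=\operatorname{Tr}(B^T\Sigma^{-1}B)\ge\sum_i\frac1{M_i^2\sigma(\omega_i)^2}\ge\frac{\left(\sum_i1/M_i\right)^2}{J_F}.$$
The last step is the Cauchy–Schwarz inequality.

Finally, let $\langle\cdot\rangle$ denote the average with weights proportional to $1/M_i$. The ratio of the two bounds is $\langle D\rangle\langle1/D\rangle$. Since $D_i+\kappa/D_i\le\kappa+1$,
$$4\kappa\langle D\rangle\langle1/D\rangle\le(\langle D\rangle+\kappa\langle1/D\rangle)^2\le(\kappa+1)^2.\qquad\blacksquare$$

## IV. Tree Construction for Consensus and Line Loss

**Algorithms for Radial Grids:** Give each line the length $1/b_{ij}$. On a tree, $2J_C^0$ is the sum of all pairwise distances. For every fixed $\varepsilon>0$ and every graph with nonnegative lengths, a spanning tree minimizing this sum within $1+\varepsilon$ can be found in polynomial time [6]. By (3), this tree is within $(1+\varepsilon)\kappa$ of optimal for $J_C$.

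Similarly, $2J_L^0=\sum_{(ij)\in\mathcal E}g_{ij}/b_{ij}$ on a tree. A minimum spanning tree for these weights is therefore within $\kappa$ of optimal for $J_L$.

To show that these ratios cannot be improved, we build grids in which every good design contains a long path. We then apply the following result.

**Theorem IV.1** (Karger, Motwani and Ramkumar [13]). *Unless P = NP, no polynomial-time algorithm finds, in every undirected graph, a simple path whose length is within a constant factor of the longest.*

### A. Nodes of large inertia

We need a quantitative version of the infinite bus approximation. Let $U\subsetneq\mathcal V$ be nonempty, and let $\mathcal A$ be the set of nodes outside $U$ with a neighbor in $U$. The harmonic extension matrix $W=-L_U^{-1}L_{U\mathcal A}$ is nonnegative and has unit row sums. Put
$$\phi=\theta_U-W\theta_{\mathcal A},$$
and let $\phi^0$ be the stationary phase vector of the grounded system on $U$, driven by the same noise $u_U$.

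**Lemma IV.2.** *Let $\mu\ge\max\{5,N,\kappa,\|L_U^{-1}\|,\max_{i\in U}M_i\}$. If every node of $\mathcal A$ has inertia at least $\mu^6$, then $\mathbb E|\phi-\phi^0|^2\le1$.*

*Proof.* Let $H(s)=M_Us^2+D_Us+L_U$. The rows of (1) indexed by $U$ read
$$H(s)\phi=u_U-(M_Us+D_U)W\omega_{\mathcal A}.$$
So $\phi^0-\phi$ is the output of the stable filter $H(s)^{-1}(M_Us+D_U)$ with input $W\omega_{\mathcal A}$.

Let $s$ be imaginary and let $x$ be a complex unit vector. The imaginary part of $x^*H(s)x$ has magnitude at least $|s|$. Its real part is at least $1/\mu-\mu|s|^2$, which exceeds $1/(2\mu)$ when $|s|\le1/(2\mu)$. Thus $\|H(s)^{-1}\|\le\min\{1/|s|,2\mu\}$, and the gain of the filter is at most $\mu+2\mu^2\le3\mu^2$.

By Lemma III.1, each entry of $W\omega_{\mathcal A}$ has variance at most $1/(2\mu^6)$. Therefore $\mathbb E|\phi-\phi^0|^2\le9\mu^4N/(2\mu^6)\le1$. $\blacksquare$

### B. The hard instances

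Fix a linear budget and a small $\delta>0$ with $1/\delta$ an integer. Constants in $O(\cdot)$ depend only on $\kappa$. Let $\Gamma$ be a connected graph on $p$ nodes, with $p$ sufficiently large in terms of $\kappa$ and $\gamma$. Choose distinct nodes $c,z$ of $\Gamma$ and an integer $\ell$ with $1/\delta\le\ell\le p$. Put $n=p^5$.

**Construction:** The candidate graph consists of $\Gamma$ and the following additions.

- A new node $h$ is joined to $c$ by a *tie*. For consensus, the tie is a path of $\ell$ lines. For line loss, it is a single line of susceptance $1/\ell$.
- A set $\mathcal X$ of $n$ leaves is attached to $h$, and a set $\mathcal Y$ of $n$ leaves is attached to $c$.
- A set $\mathcal Q$ of $p^3$ new nodes forms a clique with $z$. Its only purpose is to absorb spare budget.

All other susceptances are 1, and $N\le3n$. The nodes of $\mathcal X$ have damping 1 and all others have damping $\kappa$. All inertias are 1, except that
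$$M_h=N^{12},\qquad M_z=N^{72}.$$
For line loss, the tie has conductance 1 and every other line has conductance $N^{-2}$.

Every design contains the tie, and its effective inverse susceptance is $\ell$. If $c$ is close to $z$, then $z$ holds $c$ still, and the tie is stretched by the lightly damped group around $h$. If $c$ is far from $z$, the tie is stretched by the strongly damped group around $c$. The next lemma makes this precise. Let $\Lambda=n^2\ell/2$ for consensus and $\Lambda=\ell/2$ for line loss.

**Lemma IV.3.**

*(a) Every design with $R(c,z)\le\delta\ell$ costs at least $(1-O(\sqrt\delta))\Lambda$.*

*(b) If $\Gamma$ has a simple path from $c$ to $z$ of length at least $\ell/\delta$, then some design costs at most $(1/\kappa+O(\sqrt\delta))\Lambda$.*

*Proof.* Write $r=R(c,z)$ and $\sigma_*=\sigma(\theta_h-\theta_c)$. We use $1\le\delta\ell$ throughout. Every node $i\notin\mathcal Q$ has $R(i,z)\le2p$. Both sets $U$ below avoid $\mathcal Q\cup\{z\}$, so they satisfy $\|L_U^{-1}\|\le\operatorname{Tr}L_U^{-1}\le2pN\le N^2$.

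(a) Take $U=\mathcal V\setminus(\mathcal Q\cup\{z\})$. Then $\mathcal A=\{z\}$ and $\phi_i=\theta_i-\theta_z$, and Lemma IV.2 applies with $\mu=N^{12}$.

Let $a\in\mathbb R^U$ equal $1/n$ on $\mathcal X$ and 0 elsewhere. Let $G_U$ be the impulse response of the grounded system, and put $\eta=G_Ua$. By (2),
$$\sum_{i\in U}D_i\int\eta_i^2=\tfrac12a^TL_U^{-1}a=\tfrac12\Big(\frac1n+\ell+r\Big). \tag{4}$$
Little of this energy is dissipated outside $\mathcal X$. Indeed, symmetry gives $\eta_i=a^TG_Ue_i$, so
$$\int\eta_i^2\le|a|^2\int|G_Ue_i|^2\le\frac{R(i,z)}{2n}.$$
The nodes of $\mathcal Y$ have $R(i,z)=r+1$, and $\Gamma$ and the tie together have at most $2p$ nodes. Hence
$$\sum_{i\in U\setminus\mathcal X}\int\eta_i^2\le\frac{n(r+1)+4p^2}{2n}\le\frac{r+2}2.$$
Combining this with (4),
$$\sigma(a^T\phi^0)^2\ge\sum_{i\in\mathcal X}\int\eta_i^2\ge\frac{\ell-\kappa(r+2)}2\ge(1-3\kappa\delta)\frac\ell2.$$

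Now decompose
$$\theta_h-\theta_c=a^T\phi^0+a^T(\phi-\phi^0)+(\theta_h-a^T\theta_U)-(\theta_c-\theta_z).$$
By Lemmas IV.2 and III.1, the last three terms have $\sigma$ at most $1$, $1$ and $\sqrt{\delta\ell/2}$. Thus
$$\sigma_*\ge(1-O(\sqrt\delta))\sqrt{\ell/2}.$$
For line loss, $J_L\ge\sigma_*^2$. For consensus, each of the $n^2$ pairs $(i,j)\in\mathcal X\times\mathcal Y$ has $\sigma(\theta_i-\theta_j)\ge\sigma_*-\sqrt2$. This proves (a).

(b) Extend the given path to a spanning tree of $\Gamma$. Add the tie, the leaves and the star from $z$ to $\mathcal Q$. Spend any remaining budget inside $\mathcal Q$, which is possible because $\binom{p^3}2\ge\gamma N$. In this design $r\ge\ell/\delta$.

Take $U=\mathcal V\setminus(\mathcal X\cup\mathcal Q\cup\{h,z\})$. Then $\mathcal A=\{h,z\}$, and Lemma IV.2 applies with $\mu=N^2$. The harmonic extension is linear along the path from $h$ to $z$, so
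$$\phi_c=\theta_c-\frac{r\theta_h+\ell\theta_z}{r+\ell},\qquad\text{that is,}\qquad\theta_c-\theta_h=\phi_c+\frac\ell{r+\ell}(\theta_z-\theta_h).$$
Every node of $U$ has damping $\kappa$. Hence (2) gives
$$\sigma(\phi_c^0)^2=\frac{(L_U^{-1})_{cc}}{2\kappa}=\frac1{2\kappa}\cdot\frac{r\ell}{r+\ell}\le\frac\ell{2\kappa}.$$
Also $\sigma(\theta_z-\theta_h)^2\le(r+\ell)/2$. Therefore
$$\sigma_*\le\sqrt{\frac\ell{2\kappa}}+1+\frac\ell{\sqrt{2(r+\ell)}}\le\big(\kappa^{-1/2}+O(\sqrt\delta)\big)\sqrt{\ell/2}.$$

For line loss, $J_L\le\sigma_*^2+1$. For consensus, the pairs in $\mathcal X\times\mathcal Y$ contribute at most $n^2(\sigma_*+\sqrt2)^2$. The pairs inside $\mathcal X$ or inside $\mathcal Y$ contribute at most $n^2$. There are at most $6p^3n$ other pairs, each at distance at most $3p$, and they contribute at most $9p^4n\le n^2$. This proves (b). $\blacksquare$

We can now identify the threshold.

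**Theorem IV.4.** *Under Assumption 1, radial design has threshold $\kappa$ for both consensus and line loss. The lower bound holds for every linear budget, with all dampings in $\{1,\kappa\}$ and unit inertia at all but two nodes. For consensus, all susceptances may also be taken equal to 1.*

*Proof.* The upper bounds were given at the start of this section. Suppose a polynomial-time algorithm has constant ratio $\rho<\kappa$. Choose $\delta$ so small that $\rho$ times the bound in Lemma IV.3(b) is less than the bound in Lemma IV.3(a).

We approximate the longest path in a graph $\Gamma$. We may assume that $\Gamma$ is connected, and graphs of bounded size can be solved by enumeration. Run the algorithm on the instance for each choice of $(c,z,\ell)$. There are at most $p^3$ instances, each of polynomial size. From each returned design, extract a simple path from $c$ to $z$. This path lies in $\Gamma$, since each addition is attached to $\Gamma$ at a single node. Output the longest path found, or a single edge if there was no instance.

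Let $\lambda$ be the length of a longest path. If $\lambda<\delta^{-2}$, any edge is within a factor $\delta^{-2}$. Otherwise, let $c,z$ be the ends of a longest path and let $\ell=\lfloor\delta\lambda\rfloor$. By Lemma IV.3, the design returned for this instance has
$$R(c,z)>\delta\ell\ge\delta^2\lambda/2.$$
The extracted path has length at least $R(c,z)$. We have approximated the longest path within $2\delta^{-2}$, so P = NP by Theorem IV.1. $\blacksquare$

The same lower bound applies to the ranked consensus goal of [1], which contains consensus as the case of equal ranks.

## V. Radial and Meshed Construction for Frequency Control

By Lemma III.2, every design is a $K$-approximation for frequency control. We now show that doing better is NP-hard. In Sections V-A and V-B, all inertias equal 1 and all susceptances equal a common value $\beta$. We write $y_i=\sigma(\omega_i)^2$, so that $y_i\le1/2$.

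### A. Energy transport along lines

The first lemma says that nodes of high degree block the flow of energy, whatever the rest of the grid looks like.

**Lemma V.1.** *Suppose at most $t$ lines leave a set $\mathcal S$ of nodes, and each of them ends at an outside node of degree at least $Z$. Then*
$$\Big|\sum_{i\in\mathcal S}D_iy_i-\frac{|\mathcal S|}2\Big|\le2t\sqrt{\beta/Z}.$$

*Proof.* For a line $(ij)$, put $\Delta=\theta_i-\theta_j$ and $\Phi_{ij}=\beta\,\mathbb E[\omega_i\Delta]$. Stationarity of $\Delta^2$ gives $\mathbb E[\omega_i\Delta]=\mathbb E[\omega_j\Delta]$, so $\Phi_{ji}=-\Phi_{ij}$. Itô's formula for $\omega_i^2$ gives
$$\frac12-D_iy_i=\sum_{j:(ij)\in\mathcal E}\Phi_{ij}.$$
On summing over $\mathcal S$, the internal lines cancel. It remains to show that $|\Phi_{ij}|\le2\sqrt{\beta/Z}$ when $j$ has degree at least $Z$.

Let $\bar\theta$ and $\bar\omega$ be the averages over $Z$ neighbors of $j$, and put $\xi=\theta_j-\bar\theta$. Stationarity of $\xi\Delta$ gives
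$$\mathbb E[\omega_j\Delta]=\mathbb E[\bar\omega\Delta]+\mathbb E[\dot\xi\Delta]=\mathbb E[\bar\omega\Delta]-\mathbb E[\xi\dot\Delta].$$
By Lemma III.1,
$$\sigma(\bar\omega)^2\le\frac1{2Z},\qquad\sigma(\Delta)^2\le\frac1{2\beta},\qquad\sigma(\xi)^2\le\frac1{2\beta Z},\qquad\sigma(\dot\Delta)^2\le1.$$
The third bound uses Thomson's principle, with a flow of $1/Z$ on each of the $Z$ lines at $j$. The Cauchy–Schwarz inequality now gives $|\Phi_{ij}|\le(\frac12+\frac1{\sqrt2})\sqrt{\beta/Z}$. $\blacksquare$

The second lemma says that a stiff unbranched path shares energy equally between its two halves. It is related to the flat temperature profile of a harmonic chain heated at its ends [11]. Here every node is damped and driven.

**Lemma V.2.** *Suppose nodes $-n,\dots,n$ form a path, and every node $i$ with $|i|<n$ has degree 2. For every integer $1\le m\le n$,*
$$\sum_{x=1}^n|y_x-y_{-x}|\le\frac n{\sqrt m}+\frac m2+\frac{4\kappa n^2m}{\sqrt\beta}.$$

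*Proof.* Let $\Omega_{ij}=\mathbb E[\omega_i\omega_j]$. For $|i|<n$, put $f_i=2\theta_i-\theta_{i-1}-\theta_{i+1}=(L\theta)_i/\beta$. Lemma III.1 gives $\sigma(f_i)^2\le L_{ii}/(2\beta^2)=1/\beta$. For $|i|,|j|<n$, stationarity of $f_i\omega_j$ gives
$$2\Omega_{ij}-\Omega_{i-1,j}-\Omega_{i+1,j}=\beta\,\mathbb E[f_if_j]+D_j\,\mathbb E[f_i\omega_j].$$
Subtracting the same identity with $i$ and $j$ exchanged, we obtain
$$|\Omega_{i,j-1}+\Omega_{i,j+1}-\Omega_{i-1,j}-\Omega_{i+1,j}|\le2\kappa/\sqrt\beta. \tag{5}$$

Put $F(a,r)=\Omega_{a-r,a+r}$, so that $F(a,0)=y_a$. With $(i,j)=(a-r,a+r+1)$, inequality (5) becomes
$$|F(a,r)+F(a+1,r+1)-F(a,r+1)-F(a+1,r)|\le2\kappa/\sqrt\beta.$$
Let $1\le x\le n-m$ and $1\le t\le m$, and sum over $-x\le a<x$ and $0\le r<t$. All the pairs $(i,j)$ involved satisfy $|i|,|j|<n$, and the sum telescopes. This gives
$$|y_x-y_{-x}|\le|F(x,t)|+|F(-x,t)|+4\kappa nm/\sqrt\beta. \tag{6}$$

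By Lemma III.1, $\|\Omega\|\le1/2$, so each row of $\Omega$ has squared length at most $1/4$. The numbers $F(\pm x,t)$ occupy at most $2nm$ distinct positions of $\Omega$, all within $2n$ rows. Their absolute values therefore sum to at most $\sqrt{2nm\cdot n/2}=n\sqrt m$.

Average (6) over $t$ and sum over $x\le n-m$. Each of the remaining $m$ values of $x$ contributes at most $1/2$. $\blacksquare$

### B. The hard instances

We use the hardness of bounded-degree Label Cover in the following form.

**Theorem V.3** ([14], [15], [16]). *For every $\delta>0$ there is an integer $q$ for which the following problem is NP-hard. The input is a graph $\Gamma$ of maximum degree at most $q$, with its vertices partitioned into $\nu$ nonempty classes of size at most $q$. The task is to distinguish two cases:*

- *YES: some independent set has one vertex in each class.*
- *NO: every independent set meets at most $\delta\nu$ classes.*

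To obtain this form, apply the PCP theorem [14] and parallel repetition [15] to bounded-occurrence 3SAT, as in [16]. This gives two-variable constraints over a bounded alphabet, with each variable in boundedly many constraints. It is NP-hard to decide whether all of them, or at most a fraction $\delta$, can be satisfied. Following [17], let the class of a constraint consist of its satisfying pairs of values, and join two vertices if they disagree on a variable.

Fix a linear budget and a small $\delta$ with $1/\delta$ an integer. Define the constants
$$Z=32\gamma q^2\delta^{-8},\qquad n=5q^2Z/\delta,\qquad\beta=n^2\delta^{-6}.$$
They satisfy
$$2(q+1)\sqrt{\beta/Z}\le\delta n,\qquad\binom Z2\ge3\gamma n. \tag{7}$$

**Construction:** For each class of $\Gamma$, create the following nodes and candidate lines.

- A path $\mathcal P^-$ on nodes $-1,\dots,-n$ and a path $\mathcal P^+$ on nodes $1,\dots,n$.
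- A *hub*, joined to node $n$ and to $Z$ leaves of its own.
- $Z$ *spare* nodes, which form a clique with the hub.
- One *switch* for each vertex of the class, joined to node $-1$, node $1$ and the hub.

Join the hubs in a path. For each edge of $\Gamma$, add $2Z$ *ballast* nodes, each joined only to the two switches of that edge. The nodes of the paths $\mathcal P^+$ have damping $\kappa$, and all other nodes have damping 1.

The candidate graph has bounded degree. The number of nodes outside the paths $\mathcal P^\pm$ is at most
$$\nu(1+2Z+q+q^2Z)\le5q^2Z\nu=\delta n\nu, \tag{8}$$
so $N\le3n\nu$.

Call a switch *free* in a design if its degree is less than $Z$. Each ballast node must be connected to at least one of its two switches. Hence the free switches form an independent set of $\Gamma$.

**Lemma V.4.**

*(a) If the free switches of a design meet at most $\delta\nu$ classes, then*
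$$J_F\ge(1-3\delta)\,\frac{\kappa+1}{2\kappa}\,n\nu.$$

*(b) In the YES case, some design has*
$$J_F\le\Big(\frac2{\kappa+1}+9\kappa\delta\Big)n\nu.$$

*Proof.* For a given class, let $Y^\pm=\sum_{i\in\mathcal P^\pm}y_i$. Every hub has degree at least $Z$ in every design, because of its leaves.

(a) Consider a class with no free switch. At most $q+1$ lines leave each of $\mathcal P^-$ and $\mathcal P^+$, and they all end at nodes of degree at least $Z$. Lemma V.1 and (7) give
$$Y^-\ge\frac n2-\delta n,\qquad\kappa Y^+\ge\frac n2-\delta n.$$
So $Y^-+Y^+\ge(1-2\delta)n(\kappa+1)/(2\kappa)$. There are at least $(1-\delta)\nu$ such classes.

(b) Take an independent set with one vertex in each class, and call its switches *selected*. Choose the following lines:

- all lines of the paths $\mathcal P^\pm$ and of the path through the hubs;
- the lines from each hub to node $n$, to its leaves and to its spare nodes;
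- the lines from each selected switch to nodes $-1$ and $1$;
- the line from each unselected switch to its hub;
- one line from each ballast node to an unselected switch, which exists by independence.

These lines form a spanning tree. By (7), any remaining budget can be spent on lines between spare nodes.

In each class, give the selected switch the label 0. The nodes $-n,\dots,n$ then form a path, and the only line leaving it goes from node $n$ to the hub. Lemma V.1 gives
$$Y^-+\kappa Y^+\le n+\tfrac12+\delta n\le(1+2\delta)n.$$
Lemma V.2 with $m=\delta^{-2}$ gives
$$|Y^--Y^+|\le\delta n+\delta n+4\kappa\delta n\le6\kappa\delta n.$$
Therefore
$$Y^-+Y^+=\frac{2(Y^-+\kappa Y^+)+(\kappa-1)(Y^--Y^+)}{\kappa+1}\le\Big(\frac2{\kappa+1}+8\kappa\delta\Big)n.$$
By (8), all other nodes together contribute at most $\delta n\nu/2$. $\blacksquare$

The ratio of the bounds in (a) and (b) tends to $K$ as $\delta\to0$. This gives the second threshold.

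**Theorem V.5.** *Under Assumption 1, frequency control has threshold $K=(\kappa+1)^2/(4\kappa)$ for every linear budget. Every design achieves ratio $K$, and achieving any constant ratio $\rho<K$ is NP-hard. Hardness holds with all inertias equal to 1, all dampings in $\{1,\kappa\}$, and all susceptances equal. The common susceptance and the maximum degree are bounded in terms of $\kappa$, $\rho$ and $\gamma$ alone.*

*Proof.* The upper bound is Lemma III.2. Given $\rho<K$, choose $\delta$ so that $\rho$ times the bound in Lemma V.4(b) is less than the bound in Lemma V.4(a). Run a $\rho$-approximation on the constructed instance, and count the classes met by the free switches of its output. In the YES case the count exceeds $\delta\nu$, by Lemma V.4. In the NO case it does not, because the free switches are independent. $\blacksquare$

### C. Line loss with a common conductance ratio

The line loss instances of Section IV have widely different ratios $g_{ij}/b_{ij}$. If this ratio is constant, as in [4], and the inertias are equal, the threshold drops from $\kappa$ to $K$.

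**Theorem V.6.** *Under Assumption 1, restrict to instances in which all inertias are equal and $g_{ij}/b_{ij}$ is the same on all candidate lines. Then line loss has threshold $K$ for every linear budget.*

*Proof.* Let $M=m_0I$ and $g_{ij}=\alpha b_{ij}$, so that $J_L=\alpha\,\mathbb E[\theta^TL\theta]$. Let $\bar\theta$ and $\bar\omega$ be the averages over all nodes with weights proportional to $D_i$, and put $\chi=\theta-\bar\theta\mathbf 1$. Then $\chi^TD\dot\chi=\chi^TD\omega$. Stationarity of $m_0\chi^T\omega+\frac12\chi^TD\chi$ gives the virial identity
$$\mathbb E[\theta^TL\theta]=m_0J_F-m_0\,\mathbb E[\bar\omega\,\mathbf 1^T\omega].$$
By Lemma III.1, $\sigma(\bar\omega)^2\le\kappa^2/(2m_0N)$ and $\sigma(\mathbf 1^T\omega)^2\le N/(2m_0)$. The last term therefore has magnitude at most $\kappa/2$. Since $m_0J_F\ge N/(2\kappa)$, every design satisfies
$$\Big|\frac{J_L}{\alpha m_0J_F}-1\Big|\le\frac{\kappa^2}N. \tag{9}$$

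By (9) and Lemma III.2, every design has ratio at most $K+\varepsilon$ once $N$ exceeds a constant. Smaller instances are solved by enumerating the designs and solving their Lyapunov equations.

Conversely, the instances of Section V-B have $N\ge1/\delta$. By (9), the bounds of Lemma V.4 hold for $J_L/\alpha$ up to factors $1\pm\kappa^2\delta$. The proof of Theorem V.5 then applies unchanged. $\blacksquare$

## VI. Conclusions and Future Work

We have determined how far the guarantees of [1] can be extended to non-uniform damping in four settings. Unless P = NP, the factor $\kappa$ in the known $\mathcal H_2$ bounds is unavoidable for radial consensus and radial line loss. Frequency control, which needs no optimization under uniform damping, becomes a problem in which no efficient algorithm guarantees a smaller constant ratio than an arbitrary design does. The same holds, up to an arbitrarily small error, for line loss with equal inertias and a common conductance ratio.

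These are worst-case results. Section IV uses two nodes of very large inertia, and the constants in Section V grow quickly as the ratio approaches $K$. The results do not rule out gains from using damping data on a particular grid.

Three questions remain. The first is the threshold for radial consensus with equal inertias. The second is the approximability of consensus and general line loss on meshed grids, where we prove the lower bound $\kappa$ but no matching upper bound. The third is whether the thresholds fall when the candidate graph is planar.
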